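\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thmA}{Theorem 1A}
\newtheorem*{thmC}{Theorem 1C}
\newtheorem*{thmLP}{Theorem 1LP}
\newtheorem*{lemone}{Lemma 1}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{Short Proofs of the Popularity Bias Alignment Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of all three parts (1A, 1C, 1LP) of Lyubinin's theorem
on the alignment of item popularity with the leading singular vectors of an
interaction matrix. Each part follows from bounding a single sum term by term.
The estimate for the principal singular vector comes out in a stronger form.
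\end{abstract}

\maketitle

\section*{Introduction}

A recommender trained on past interactions tends to favor items that are
already popular. One explanation of this \textbf{popularity bias} is spectral:
the vector of item popularities lies close to the leading singular directions
of the interaction matrix, which are the directions a low-rank model keeps.
Lin et al.\ \cite{LGCZHFCW} proved such a statement for the principal singular
vector when popularity obeys a power law. Lyubinin \cite{L} dropped this
hypothesis (Theorem 1A) and added two pairs of bounds for the span of the
first $k$ singular vectors (Theorems 1C and 1LP).

The only earlier proofs of these three statements that we know are those of
\cite{L}. We simplify them as follows.
\begin{enumerate}
\item \textbf{$\Pi_1$-memorization.} The argument of \cite{L}, adapted from
\cite{LGCZHFCW}, estimates one coordinate of the principal singular vector by
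deleting a column and applying the Perron--Frobenius row-sum bound to the
remaining Gram matrix. We replace it by the one-line inequality \eqref{eq:A}.
This also allows any set of items in place of the most popular one, which can
turn a bound of $0$ into a bound close to $1$.
\item \textbf{$\Pi_k$-memorization.} Theorem 1C is proved in \cite{L} through
the spectrum of a principal submatrix of the projector and the norms of its
blocks. We use the Cauchy--Schwarz inequality \eqref{eq:C} instead. Theorem
1LP is proved there by classifying the vertices of a polytope and optimizing
over them. We read both bounds off the identity \eqref{eq:LP}, with no
optimization.
\end{enumerate}
Nothing is assumed beyond the singular value decomposition (or the spectral
theorem) and Cauchy--Schwarz.

Several ingredients are borrowed. The identity $r'q_1=\sigma_1e'p_1$, the
comparison $y_i'p_1\le e'p_1$ and the proof of part B below come from
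\cite{LGCZHFCW,L}. The splitting $r=r_S+r_{S^c}$ and the weights $\alpha_j$
come from \cite{L}, and our proof of the auxiliary Lemma 1 condenses the one
given there. Inequality \eqref{eq:A} is a truncated version of the classical
fact that $\sigma_1^2$ is at most the number of edges (see \cite{BFP}).
Subtracting an eigenvalue and discarding terms of known sign is the standard
proof of Eckart's overlap inequality \cite{E}. In fact, for $k=1$ the lower
bound of Theorem 1LP is Eckart's inequality for the all-ones vector, and the
upper bound is a known a priori bound for Rayleigh quotients (see
\cite{ZAK} and \cite[(4)]{G}).

Notation is fixed in \textbf{Preliminaries}. The section \textbf{Popularity
bias memorization} proves Theorem 1A and states the $\Pi_k$ results, whose
proofs make up the \textbf{Appendix}. Theorems keep their labels from \cite{L}.

\section{Preliminaries}

Vectors are columns, a prime denotes transposition, $\|\cdot\|$ is the
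Euclidean norm, and $[a]_+=\max(a,0)$.

\subsubsection*{Interaction matrix}
\begin{itemize}
\item $Y\in\{0,1\}^{n\times m}$ is a nonzero matrix. Its rows correspond to
users, and its columns $y_i$ to the items $i\in\I=\{1,\dots,m\}$.
\item With $e=(1,\dots,1)'\in\mathbb{R}^n$, the popularity vector is $r=Y'e$.
Its largest entry is $r_{\max}$. Since $Y$ is binary, $r_i=\|y_i\|^2$.
\item For $S\subseteq\I$ and $v\in\mathbb{R}^m$, the vector $v_S$ agrees with
$v$ on $S$ and vanishes elsewhere. In particular, $r_S$ is always a vector here.
\end{itemize}

\subsubsection*{Volumes}
We put
\[
\vol(\I)=\sum_i r_i,\qquad \vol_2(\I)=\|r\|^2,\qquad
\Delta_S=\sum_{i\notin S}r_i .
\]

\subsubsection*{SVD}
Write $Y=\sum_{j\le\operatorname{rank}Y}\sigma_jp_jq_j'$, where
$p_1,\dots,p_n$ and $q_1,\dots,q_m$ are orthonormal bases,
$\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_j=0$ for all
$j>\operatorname{rank}Y$.

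In Theorem 1A we take $p_1,q_1\ge0$ entrywise, as in \cite{LGCZHFCW,L}. This
is possible because replacing the entries of $p$ by their absolute values does
not decrease $\|Y'p\|$. So $\|Y'p\|$ has a nonnegative maximizer $p_1$ on the
unit sphere, and then $q_1=Y'p_1/\sigma_1\ge0$. The other results hold for any
choice of the SVD.

\section{Popularity bias memorization}

\subsection{$\Pi_1$-memorization}

\begin{thmA}
For every nonempty $S\subseteq\I$ with $\Delta_S\le\sigma_1^2$,
\[
A:\quad \cos(r,q_1)\ge\frac{\sigma_1^2}{\sqrt{|S|\vol_2(\I)}}
\sqrt{1-\frac{\Delta_S}{\sigma_1^2}},
\qquad\qquad B:\quad \sigma_1^2\ge r_{\max}.
\]
\end{thmA}

\begin{proof}
A: Let $c=e'p_1$. We have $0\le y_i'p_1\le c$ because $p_1\ge0$, and
$(y_i'p_1)^2\le r_i$ by Cauchy--Schwarz. Use the first bound on $S$ and the
second off $S$:
\begin{equation}\label{eq:A}
\sigma_1^2=\|Y'p_1\|^2=\sum_i(y_i'p_1)^2\le|S|\,c^2+\Delta_S .
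\end{equation}
Since $\cos(r,q_1)=e'Yq_1/\|r\|=\sigma_1c/\|r\|$, solving for $c$ gives the claim.

B: Each column is the image under $Y$ of a unit vector, so
$r_i=\|y_i\|^2\le\sigma_1^2$.
\end{proof}

\begin{rem}
i. When $S$ consists of one most popular item, part A reads
\begin{equation}\label{eq:old}
\cos(r,q_1)\ge\frac{\sigma_1^2}{\sqrt{\vol_2(\I)}}
\sqrt{1-\frac{\vol(\I)-r_{\max}}{\sigma_1^2}},
\end{equation}
and the hypothesis says only that the root is real. This is the inequality
proved in \cite{L}. The statement printed there has $\vol_2(\I)$ in place of
$\sqrt{\vol_2(\I)}$, and it follows too, since $\vol_2(\I)\ge1$.

ii. Larger sets can do much better. Let $Y$ be block diagonal, with an
$a\times a$ all-ones block and an $a\times a$ identity block, $a\ge2$. Then
$\sigma_1^2=a^2=\vol(\I)-r_{\max}$, so \eqref{eq:old} gives $0$. Taking for
$S$ the items of the first block gives $\cos^2(r,q_1)\ge(a^2-a)/(a^2+1)$.
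The true value is $a^2/(a^2+1)$.
\end{rem}

\subsection{$\Pi_k$-memorization}

For $1\le k\le m$, let $\Pi_k=\sum_{j\le k}q_jq_j'$, and let $\theta_k$ be the
angle between $r$ and the range of $\Pi_k$. The quantity to be estimated is
\[
\kappa_k=\cos^2\theta_k=\frac{r'\Pi_kr}{\|r\|^2}=\frac{\|\Pi_kr\|^2}{\vol_2(\I)}.
\]

\subsubsection*{Combinatorial estimate}
Fix $S\subseteq\I$ and put $\tau_S=\sum_{j\le k}\|(q_j)_S\|^2$. Deleting from
$Y$ the columns in $S$ leaves a matrix $B_S$. Let
$\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $B_SB_S'$; the
nonzero ones are also those of $B_S'B_S$. The following chain contains Lemmas
1 and $1'$ of \cite{L}. It supplies explicit values for $L$ and $U$ in Theorem
1C, and is not needed in the proof of any of the three theorems.

\begin{lemone}
If $\sigma_k>0$, then
\[
k-\frac1{\sigma_1^2}\sum_{i>n-k}\lambda_i\;\ge\;\tau_S\;\ge\;
k-\frac1{\sigma_k^2}\sum_{i\le k}\lambda_i\;\ge\;
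k-\frac{\Delta_S}{\sigma_k^2}\;\ge\;k-\Delta_S\sum_{j\le k}\frac1{\sigma_j^2}.
\]
\end{lemone}

\begin{thmC}
If $L\le\tau_S\le U$, then
\begin{align*}
r'\Pi_kr&\ge\big[L-(|S|-1)\big]_+\|r_S\|^2-2\|r_S\|\,\|r_{S^c}\|,\\
r'\Pi_kr&\le\min\{1,U\}\,\|r_S\|^2+2\|r_S\|\,\|r_{S^c}\|+\|r_{S^c}\|^2 .
\end{align*}
\end{thmC}

Substituting the values from Lemma 1 and dividing by $\vol_2(\I)$ gives the
bounds A1, A2, B1, B2 and C2 of \cite{L}. The choice $L=k-\Delta_S/\sigma_k^2$
sharpens A1 and A2.

\subsubsection*{Linear programming estimate}
Let $k\le\min(n,m)$, and write $s_j=\sigma_j^2$ and $\mu=\vol_2(\I)/n$.

\begin{thmLP}
We have $s_n\le\mu\le s_1$, $0\le\kappa_k\le1$, and
\[
\kappa_k\ge\frac{s_1}{\mu}\,\frac{\mu-s_{k+1}}{s_1-s_{k+1}}
\quad\text{if }\mu>s_{k+1},
\qquad\qquad
\kappa_k\le\frac{s_k}{\mu}\,\frac{\mu-s_n}{s_k-s_n}
\quad\text{if }s_k>s_n .
\]
\end{thmLP}

This covers all four cases of the statement in \cite{L}, which uses the
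trivial bounds $0$ for $\mu\le s_{k+1}$ and $1$ for $\mu>s_k$. The condition
$s_k>s_n$ only excludes a zero denominator.

\section{Appendix}

\subsection{Theorem 1C}

\begin{proof}[Proof of Lemma 1]
Put $M=B_SB_S'$ and $T=\sum_{j\le k}p_j'Mp_j$. From $Y'p_j=\sigma_jq_j$ we get
\[
k-\tau_S=\sum_{j\le k}\|(q_j)_{S^c}\|^2=\sum_{j\le k}\frac{p_j'Mp_j}{\sigma_j^2}
\in\Big[\frac{T}{\sigma_1^2},\frac{T}{\sigma_k^2}\Big].
\]
The first two inequalities now follow from Ky Fan's bounds
$\sum_{i>n-k}\lambda_i\le T\le\sum_{i\le k}\lambda_i$ \cite{F}. The third
follows from $\operatorname{tr}M=\Delta_S$, and the fourth is clear.

For completeness, here is the usual proof of Ky Fan's bounds. Take orthonormal
$v_1,\dots,v_n$ with $Mv_i=\lambda_iv_i$. The numbers
$w_i=\sum_{j\le k}(v_i'p_j)^2$ lie in $[0,1]$ and sum to $k$, so
$T-k\lambda_k=\sum_i(\lambda_i-\lambda_k)w_i\le\sum_{i\le k}(\lambda_i-\lambda_k)$.
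This is the upper bound. For the lower bound, replace $M$ by $-M$.
\end{proof}

\begin{proof}[Proof of Theorem 1C]
Let $x=r_S$ and $z=r_{S^c}$. Since $q_j'x=(q_j)_S'x$, Cauchy--Schwarz gives
\begin{equation}\label{eq:C}
(q_j'x)^2\le\|(q_j)_S\|^2\,\|x\|^2 .
\end{equation}
The orthogonal matrix $[q_1,\dots,q_m]$ has unit rows, so
$\sum_{j\le m}\|(q_j)_S\|^2=|S|$. Summing \eqref{eq:C} over $j\le k$, and
separately over $j>k$, therefore yields
\[
\|\Pi_kx\|^2\le U\|x\|^2,\qquad \|x\|^2-\|\Pi_kx\|^2\le(|S|-L)\|x\|^2 .
\]
Also $0\le\|\Pi_kx\|\le\|x\|$. So the first term on the right of
\[
r'\Pi_kr=\|\Pi_kx\|^2+2(\Pi_kx)'z+\|\Pi_kz\|^2
\]
lies between $[L-|S|+1]_+\|x\|^2$ and $\min\{1,U\}\|x\|^2$. The second is at
most $2\|x\|\|z\|$ in absolute value, and the third lies in $[0,\|z\|^2]$.
\end{proof}

\begin{rem}
Our $v_S$ is the one used in the proofs of \cite{L}, although the text there
introduces it as the projection onto the span of $\{q_s\}_{s\in S}$. Theorem
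1C holds under either reading. Its proof needs only that $v\mapsto v_S$ is an
orthogonal projector of trace $|S|$.
\end{rem}

\subsection{LP theorem}

\begin{proof}[Proof of Theorem 1LP]
The weights $\alpha_j=(p_j'e)^2/n$, $1\le j\le n$, sum to $1$. Expanding
$r=Y'e$ by the SVD gives $\sum_js_j\alpha_j=\mu$ and
$\sum_{j\le k}s_j\alpha_j=\mu\kappa_k$. Hence $s_n\le\mu\le s_1$,
$0\le\kappa_k\le1$, and for every $t$,
\begin{equation}\label{eq:LP}
\mu-t=\sum_{j\le k}(s_j-t)\alpha_j+\sum_{j>k}(s_j-t)\alpha_j .
\end{equation}
For $t=s_{k+1}$ the second sum is nonpositive, and $s_j-t\le(1-t/s_1)s_j$ in
the first. For $t=s_n<s_k$ the second sum is nonnegative, and
$s_j-t\ge(1-t/s_k)s_j$ in the first. Thus, respectively,
\[
\mu-s_{k+1}\le\Big(1-\frac{s_{k+1}}{s_1}\Big)\mu\kappa_k,
\qquad
\mu-s_n\ge\Big(1-\frac{s_n}{s_k}\Big)\mu\kappa_k .
\]
Divide by the coefficients of $\kappa_k$, which are positive under the stated
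conditions.
\end{proof}

\begin{rem}
The tightness noted in \cite{L} can be read off as well. Let $k<n$. The two
inequalities just displayed are equalities for weights supported on
$\{1,k+1\}$ and on $\{k,n\}$, respectively. Weights on $\{k+1,n\}$ give
$\kappa_k=0$, and weights on $\{1,k\}$ give $\kappa_k=1$. Weights on a pair
$\{i,j\}$ realize every $\mu$ between $s_i$ and $s_j$. So, given the spectrum
and $\mu$, the bounds are optimal over all probability vectors $\alpha$.
\end{rem}

\begin{thebibliography}{LGCZHFCW}

\bibitem[BFP]{BFP} A. Bhattacharya, S. Friedland, U. N. Peled,
\emph{On the first eigenvalue of bipartite graphs}, arXiv:0809.1615 (2008).

\bibitem[E]{E} C. Eckart, \emph{The theory and calculation of screening
constants}, Phys. Rev. 36 (1930), 878--892.

\bibitem[F]{F} K. Fan, \emph{On a theorem of Weyl concerning eigenvalues of
linear transformations.~I}, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), 652--655.

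\bibitem[G]{G} F. Goldberg, \emph{New results on eigenvalues and degree
deviation}, arXiv:1403.2629 (2014).

\bibitem[L]{L} A. Lyubinin, \emph{Popularity bias alignment estimates},
arXiv:2511.19999 (2025).

\bibitem[LGCZHFCW]{LGCZHFCW} S. Lin, C. Gao, J. Chen, S. Zhou, B. Hu, Y. Feng,
C. Chen, C. Wang, \emph{How do recommendation models amplify popularity bias?
An analysis from the spectral perspective}, Proc. WSDM 2025, 659--668;
arXiv:2404.12008.

\bibitem[ZAK]{ZAK} P. Zhu, M. E. Argentati, A. V. Knyazev, \emph{Bounds for
the Rayleigh quotient and the spectrum of self-adjoint operators}, SIAM J.
Matrix Anal. Appl. 34 (2013), 244--256.

\end{thebibliography}

\end{document}
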